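# Tight Smoothness Bounds near Perfect Consistency for Preemptive FIFO Buffer Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh and Liang introduced an output-based prediction error $\eta$ for preemptive FIFO buffer management, together with guarantees of the form $v(\mathrm{OPT})\le(1+\varepsilon)\,v(\mathrm{ALG})+\eta$. We ask how far the coefficient of $\eta$ can be lowered. For every buffer size $B\ge2$ and every $\varepsilon\ge0$, we prove that it is at least
$$1-\frac{B(2B-1)}{B-1}\,\varepsilon\quad\text{for deterministic algorithms},\qquad 1-\sqrt{\frac{8B\varepsilon}{B-1}}\quad\text{for randomized algorithms}.$$
These bounds hold even with two packet values, an additive constant, and no robustness requirement. In particular, the coefficient $1$ is optimal at $\varepsilon=0$.

We then show that, for each fixed $B$ and $\varepsilon\to0$, both bounds are tight, including the constants in front of $\varepsilon$ and $\sqrt\varepsilon$. Giving up consistency therefore buys smoothness at a linear rate deterministically and at a square-root rate with randomization. If packet values have a known upper bound, the randomized tradeoff is attained together with asymptotic $\sqrt3$-robustness.

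## 1 Introduction

A switch with a finite FIFO buffer has to decide which packets to keep before it knows what traffic will follow. A forecast can guide these decisions. Since forecasts are seldom exact, an algorithm's usefulness depends on how much value it loses per unit of prediction error.

Hsieh and Liang [1] initiated the study of *preemptive FIFO buffer management* with predictions. Their error $\eta$ is the total value of the packets on which the optimal schedules of the true and predicted inputs disagree. For a parameter $\rho\in[1,\sqrt3]$, their smoothness analysis gives
$$v(\mathrm{OPT})\le\rho\cdot v(\mathrm{ALG})+\eta$$
on runs that do not trigger their fallback mechanism. Following the predicted schedule throughout gives this inequality on every input, already with $\rho=1$.

This guarantee writes off every unit of error in full. One might hope to do much better, since even algorithms without predictions collect a constant fraction of the optimum. We show that a $1$-consistent algorithm cannot recover any fixed fraction of the error. We also determine, to leading order, the fraction that can be recovered when $\rho$ is slightly larger than $1$.

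### 1.1 Our Results

Call an algorithm *$(\varepsilon,s)$-smooth* if $v(\mathrm{OPT})\le(1+\varepsilon)\,\mathbb E[v(\mathrm{ALG})]+s\eta$ always holds. Table 1 summarizes our bounds on $s$.

- We prove lower bounds for all $B\ge2$ and $\varepsilon\ge0$ (Theorem 3). They use two packet values and survive additive constants, so they also apply in the asymptotic setting of [1].
- We give a deterministic algorithm that matches the deterministic bound for each fixed $B$ as $\varepsilon\to0$ (Theorem 7).
- We give a randomized algorithm that matches the randomized bound in the same regime (Theorem 11). Both algorithms allow arbitrary packet values and need no additive constant.
- If values have a known upper bound, the randomized algorithm can be combined with any $\beta$-competitive algorithm. The combination is asymptotically $\beta$-robust and has the same smoothness to leading order (Corollary 12).

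**Table 1.** The coefficient $s$ of the prediction error.

| Algorithms | Following the prediction [1] | Lower bound (all $B,\varepsilon$) | Upper bound (fixed $B$, $\varepsilon\to0$) |
|---|---|---|---|
| Deterministic | $1$ | $1-\frac{B(2B-1)}{B-1}\varepsilon$ | $1-(1-o(1))\frac{B(2B-1)}{B-1}\varepsilon$ |
| Randomized | $1$ | $1-\sqrt{\frac{8B\varepsilon}{B-1}}$ | $1-(1-o(1))\sqrt{\frac{8B\varepsilon}{B-1}}$ |

### 1.2 Related Work

**FIFO Buffer Management.** Without predictions, the greedy algorithm is $2$-competitive [2]. Kesselman, Mansour and van Stee [3] introduced Preemptive Greedy and proved a deterministic lower bound of $1.419$. Englert and Westermann [4] showed that Preemptive Greedy with parameter $2+\sqrt3$ is $\sqrt3$-competitive. Our hard instance uses the arrival pattern of the classical lower bounds [2, 3]: a cheap burst, a valuable stream, and an optional final burst.

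**Smoothness in Algorithms with Predictions.** The closest work is [1], and we know of no earlier lower bound on the dependence on its error measure. Liang, Stein and Wei [5] study consistency and robustness for packets with deadlines. Benomar and Perchet [6] exhibit consistency–smoothness tradeoffs in algorithms for line search and one-max search. Boyar et al. [7] find the optimal deterministic error dependence for interval scheduling under a different measure.

Several of our tools have precedents. Like TrustGreedy [7], our exchange procedure revises a predicted solution only when this loses nothing. Our randomized algorithm uses classify-and-randomly-select [8] and the threat-based principle of El-Yaniv et al. [9]. Corollary 12 combines the buffer clearing of [1] with multiplicative updates that have constant regret to one baseline [10, 11]. Expert algorithms that switch rarely were applied to buffering in [12].

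## 2 Preliminaries

### 2.1 Problem Definition

The buffer holds at most $B\ge2$ packets. A packet $p$ has a value $v(p)>0$ and a time stamp, which determines its arrival step $r(p)$ and its order within that step. In each step, packets first arrive one at a time, and the algorithm may discard arriving or buffered packets. Then the oldest buffered packet, if there is one, is sent. The buffer drains after the last arrival. The goal is to maximize the total value sent.

The algorithm receives a prediction $\hat\sigma$ of the finite input $\sigma$ in advance. A predicted packet and an actual packet are the same if their stamps and values agree. Randomized algorithms face an oblivious adversary.

### 2.2 Notation

Write $P=\mathrm{OPT}(\hat\sigma)$ and $O=\mathrm{OPT}(\sigma)$ for the optimal sets of packets, with ties broken by a fixed rule. Packets of $\sigma\setminus P$ are *unplanned*.

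For a set $X$ of packets and an interval $I$ of steps, let $X[I]$ be the packets of $X$ whose arrival step lies in $I$. Packets arriving in $[a,z]$ can only be sent in $[a,z+B-1]$. Hence every transmitted set satisfies
$$|X[I]|\le |I|+B-1\quad\text{for all intervals }I.\tag{1}$$
We call $I$ *tight for $X$* if equality holds. If two tight intervals intersect, then their union and intersection are tight, by inclusion–exclusion.

**Lemma 1.** *Suppose an algorithm maintains a set $Q$ that satisfies (1), contains all packets sent so far, and may contain future packets. If it buffers exactly the arrived, unsent packets of $Q$, then its buffer never overflows.*

*Proof.* In step $t$, let $a\le t$ be minimal such that a packet was sent in each of the steps $a,\dots,t-1$. These $t-a$ packets and all buffered packets belong to $Q[a,t]$, which has size at most $t-a+B$. ∎

**Slots.** The *slot* of $p\in P$ is the step in which the FIFO schedule of $P$ sends it. It lies in $[r(p),r(p)+B-1]$. For every integer $t$, let $c(t)$ be the value in slot $t$, with $c(t)=0$ if the slot is empty, and put
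$$m(t)=\min\{c(t),\dots,c(t+B-1)\}.$$
Let $h(t)\le B-1$ be the queue length of this schedule at the start of step $t$. If $[a,z]$ is tight for $P$, then $P[a,z]$ fills exactly the slots $a,\dots,z+B-1$, and $h(a)=0$.

**The priority queue.** We also feed $P$ to an auxiliary queue that always sends its most valuable packet, breaking ties by a fixed order. Let $D(t)$ be its content at the start of step $t$, so that $|D(t)|=h(t)$. Let $d(p)$ be the step in which it sends $p$. The *life* of $p$ is $(r(p),d(p)]=\{t:p\in D(t)\}$. Informally, $D(t)$ contains the cheapest packets whose earlier rejection would have made room at step $t$.

### 2.3 Performance Metrics

The output-based error of [1] is $\eta=v(O\triangle P)=N+F$, where $N=v(O\setminus P)$ and $F=v(P\setminus O)$. We split $F=F_a+F_m$ into an arriving part $F_a=v((P\cap\sigma)\setminus O)$ and a missing part $F_m=v(P\setminus\sigma)$.

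**Definition 2.** For $\varepsilon,s\ge0$, an algorithm is *$(\varepsilon,s)$-smooth* if
$$v(O)\le(1+\varepsilon)\,\mathbb E[v(\mathrm{ALG})]+s\eta\quad\text{for all }\sigma,\hat\sigma.$$
It is *asymptotically $\beta$-robust* if $v(O)-\beta\,\mathbb E[v(\mathrm{ALG})]$ is bounded above by a constant independent of $\sigma$ and $\hat\sigma$.

An $(\varepsilon,s)$-smooth algorithm is in particular $(1+\varepsilon)$-consistent, meaning that its ratio is at most $1+\varepsilon$ when $\hat\sigma=\sigma$.

## 3 Lower Bounds

**Theorem 3.** *Let $B\ge2$ and $\varepsilon\ge0$. Every $(\varepsilon,s)$-smooth algorithm satisfies*
$$s\ge1-\sqrt{\frac{8B\varepsilon}{B-1}},$$
*and every deterministic one also satisfies*
$$s\ge1-\frac{B(2B-1)}{B-1}\,\varepsilon.$$
*Both bounds hold even if smoothness is required only on inputs with two values, and only up to an additive constant that may depend on those values.*

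*Proof.* We may assume $\varepsilon>0$, since the case $\varepsilon=0$ follows by monotonicity. We may also assume that the bound being proved is positive. Put $n=B-1$ and $\bar\varepsilon=\varepsilon B/n$, and fix $w\in(0,1)$.

A *phase* lasts $2B$ steps and has one of two types.

- **Type 0.** In step $1$, there arrive $n$ packets of value $w$, followed by one packet of value $1$. One further packet of value $1$ arrives in each of the steps $2,\dots,B$.
- **Type 1.** In addition, $n$ extra packets of value $1$ arrive in step $B$.

Every buffer is empty at the end of a phase. The prediction says that all phases have type 0. In type 0, the optimum sends everything, earning $B+nw$, and there is no error. In type 1, the unique optimum sends the $B+n$ packets of value $1$, and the error is $n(1+w)$.

Let $k$ be the number of packets of value $w$ that the algorithm sends in the first $n$ steps of a phase. No such packet is sent later. Indeed, if $k<n$, then in one of these steps the algorithm was idle or sent a packet of value $1$, so all the remaining packets of value $w$ had been discarded. The algorithm therefore loses at least $(n-k)w$ in type 0. In type 1 it loses at least $k(1-w)$, because at most $B+n$ packets can be sent.

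Let $x=1-\mathbb E[k]/n$. This number does not depend on the type of the current phase or of later phases. A phase of type $i$ contributes at least $n\,e_i(x)$ to $v(O)-(1+\varepsilon)\mathbb E[v(\mathrm{ALG})]-s\eta$, where
$$e_0(x)=(1+\varepsilon)xw-\bar\varepsilon-\varepsilon w,\qquad e_1(x)=(1+\varepsilon)(1-x)(1-w)-\bar\varepsilon-\varepsilon-s(1+w).$$
Suppose $\max(e_0,e_1)$ is positive on $[0,1]$. Then it is bounded away from zero. An oblivious adversary can fix the types one after another so that the excess grows linearly in the number of phases, which defeats any additive constant. Hence some $x\in[0,1]$ has $e_0(x)\le0$ and $e_1(x)\le0$. For a deterministic algorithm, the same argument gives such an $x$ in $\{0,1/n,\dots,1\}$.

*Randomized algorithms.* From $e_0(x)\le0$ we get $(1+\varepsilon)(1-x)\ge1-\bar\varepsilon/w$. Then $e_1(x)\le0$ gives
$$s(1+w)\ge1-w-\bar\varepsilon/w-\varepsilon.$$
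Choose $w=\sqrt{\bar\varepsilon/2}$. Since $\varepsilon\le2w^2$, the right side is at least $1-3w-2w^2\ge(1-4w)(1+w)$. Thus $s\ge1-\sqrt{8\bar\varepsilon}$.

*Deterministic algorithms.* Let $w_0=\varepsilon B/(1-\varepsilon(B-2))$, which lies in $(0,1)$ because $2\varepsilon B<1$. For $w>w_0$ we have $e_0(1/n)>0$, so $x=0$. The inequality $e_1(0)\le0$ reads $(1-s)(1+w)\le(2+\varepsilon)w+\bar\varepsilon$. Letting $w\downarrow w_0$ yields
$$1-s\le\frac{(2+\varepsilon)\varepsilon B+\bar\varepsilon\,(1-\varepsilon(B-2))}{1+2\varepsilon}\le2\varepsilon B+\bar\varepsilon=\frac{B(2B-1)}{B-1}\,\varepsilon.\qquad∎$$

## 4 Algorithms

The lower bound shows that an algorithm with $s<1$ must sometimes discard correctly predicted packets before it sees any error. We first give a procedure for the unplanned packets that need no such preparation. We then describe which packets to discard in advance.

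From now on, fix $B$ and $\delta\in(0,1/2)$. The parameter $g>0$ is sufficiently small, and our target is $s=1-(1-\delta)g$. Asymptotic notation refers to $g\to0$ and is uniform in $\sigma$ and $\hat\sigma$. Put
$$\Lambda=\frac{2-2\delta}{g},\qquad \kappa=\frac{\delta}{2B+2},\qquad y(q)=(1-\delta)v(q).$$

### 4.1 The Exchange Procedure

The procedure takes a set $S\subseteq P$, a number $H\ge1$, and a rule specifying which unplanned packets are *offered*. For an offered packet $q$, let $J(q)$ be the shortest interval starting at $r(q)$ that contains $B+1$ slots $u$ with $c(u)\le\kappa v(q)$.

> **Algorithm 1: Exchange.** Start with $Q=S$, and buffer exactly the arrived, unsent packets of $Q$. When an offered packet $q$ arrives:
>
> 1. If $c(u)>Hv(q)$ for some $u\in J(q)$, *skip* $q$.
> 2. Otherwise, if some interval tight for $Q$ contains $r(q)$, let $I$ be the smallest one. Delete one unsent packet of $Q[I]$ of value at most $y(q)$. If there is no such packet, *reject* $q$.
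> 3. If $q$ was neither skipped nor rejected, *accept* it into $Q$. Then delete all unsent packets of $Q\cap P$ that have value at most $\kappa v(q)$ and a slot in $J(q)$.
>
> After the arrivals of each step, delete from $Q$ the packets of that step that did not arrive.

The interval $I$ lies inside every tight interval containing $r(q)$. Hence (1) is preserved, and Lemma 1 applies. The deletions in Line 3 limit how long an acceptance can affect the buffer.

**Definition 4.** An unplanned packet $q$ is *blocked* with respect to $S$ if there is an interval $I\ni r(q)$, called its *witness*, such that:

- $I$ is tight for $P$, and $P[I]\subseteq S$;
- every packet of $P[I]$ with a slot before $r(q)$ belongs to $\sigma$;
- every other packet of $P[I]$ has value greater than $y(q)$.

The properties of tight intervals show that a blocked packet satisfies
$$m(r(q))>y(q)\qquad\text{and}\qquad D(r(q))\subseteq S.\tag{2}$$

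The next lemma is proved in Section 5.1.

**Lemma 5 (Exchange Lemma).** *Let $R\ge1$. Suppose that for all offered $q,q'$, the inequality $v(q)<2Hv(q')$ implies $v(q)\le Rv(q')$. Let $\Gamma$ be the value sent by Algorithm 1 minus $v(S\cap\sigma)$. Then $\Gamma\ge0$, and the offered, unblocked packets of $O$ have total value at most*
$$\frac{6BR}{\delta}(\Gamma+F)+\frac{3B}{H}\,v(P).$$

### 4.2 The Deterministic Algorithm

Partition time into *epochs* of $B$ steps, and let $m_i$ be the maximum of $m$ on epoch $i$. If this epoch ends at step $u$, then $m_i\le c(u)$. Averaging over the $B$ alignments, we can therefore choose one with
$$\sum_i m_i\le v(P)/B.\tag{3}$$

> **Algorithm 2: Deterministic.** Let $\nu=(2B-2)/(2B-1)$, and start with $S=P$.
>
> 1. For each epoch with $m_i>0$, let $t_i$ be its first step with $m(t_i)\ge m_i/\Lambda$.
> 2. If $D(t_i)\ne\emptyset$, let $p_i$ be its packet of lowest priority. Remove $p_i$ from $S$ if $\Lambda v(p_i)\le\nu m_i$.
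> 3. Run Algorithm 1 on $S$ with $H=g^{-1/2}$, offering every unplanned packet.

### 4.3 The Randomized Algorithm

The randomized algorithm occasionally drops a packet $p$ and sells the freed position to an unplanned packet that arrives during the life of $p$. Put
$$K=g^{-1/2},\qquad \tau_p=\Lambda v(p),\qquad S=\Big\{p\in P:\sum_{t:\,p\in D(t)}m(t)\le K\tau_p\Big\}.$$

**Windows.** Keep $D(t)$ as a list. Between steps $t$ and $t+1$, move the first packet to the back and *cut* its life at this point. Then remove the packet sent by the priority queue and append the new members. The cuts divide each life into *windows*. A packet that is not first advances in the list at every step, so:

- **(W1)** A window starting at step $u$ has at most $h(u)$ steps.
- **(W2)** At most one life is cut between two consecutive steps.

**Tickets.** For $p\in S$, a step $t$ in its life is *active* if $m(t)>\tau_p$. A *segment* of $p$ is a maximal interval on which $c>Kv(p)$. Since $K<\Lambda$, every active step lies in a segment.

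A *ticket* consists of $p$ and one of its segments that contains an active step. The windows of $p$ divide the active steps of this segment into nonempty *rounds* $1,\dots,n$, in order of time. The *price* $M_j$ of round $j$ is the maximum of $m$ on that round. The ticket has *price* $M=\max_jM_j$ and *weight*
$$\mu=\frac{M+M_1+\dots+M_n}{8\tau_p}.$$
By the definition of $S$, the tickets of $p$ have total weight at most $K/4$. All these objects depend only on $P$.

An unplanned packet $q$ arriving in a round makes the bid $b(q)=\min\{v(q),m(r(q))\}$. Let $\ell_0=\tau_p$, and let $\ell_j$ be the maximum of $\ell_{j-1}$ and the bids of round $j$. Define
$$x_j=\sum_{i=1}^{j}\Big(1-\frac{\ell_{i-1}}{\ell_i}\Big),\qquad x_0=0.$$

> **Algorithm 3: Randomized.** Let $\pi=g^{2/3}$ and $\gamma=Bg/(1-\pi)$.
>
> **Exchange branch (probability $\pi$).** Let $H=g^{-2}$ and $R=g^{-1/4}$. Choose a residue modulo $10$ uniformly. Run Algorithm 1 on $S$, offering the unplanned packets $q$ for which $\lfloor\log_Rv(q)\rfloor$ has that residue.
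>
> **Trading branch (probability $1-\pi$).** Colour $P$ with $B$ colours so that the intervals $[r(p),d(p)]$ of each colour are disjoint. Choose a colour uniformly. Follow $P$, with these changes for each $p\in S$ of that colour:
>
> 1. Draw at most one ticket of $p$, each with probability $\gamma\mu$.
> 2. If a ticket is drawn, drop $p$ and choose $\xi$ uniformly in $[0,\mu)$.
> 3. In round $j$ of that ticket, accept $q$ if its bid is the highest so far in the round and
> $$x_{j-1}\le\xi<x_{j-1}+1-\ell_{j-1}/b(q).$$
> Before doing so, preempt the packet previously accepted in this round, if any.

The colouring exists because each step lies in at most $B$ of the intervals. The draw is well defined because $\gamma K/4\le1$ for small $g$. Lemma 8 shows that the trading branch can be implemented in a FIFO buffer.

## 5 Analysis of the Algorithms

For each of Algorithms 2 and 3, we prove an inequality
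$$\mathbb E[v(\mathrm{ALG})]\ge v(P\cap\sigma)+(1-\delta)gN-\zeta\,v(P)-(2-2\delta)F_a-o(1)F\tag{4}$$
with $\zeta=o(1)$. Substituting $v(P\cap\sigma)=v(O\cap P)+F_a$ and $v(P)=v(O\cap P)+F$ gives, for small $g$,
$$\mathbb E[v(\mathrm{ALG})]\ge(1-\zeta)\,v(O\cap P)+(1-\delta)gN-(1-\delta)F.$$
Now divide by $1-\zeta$, and use $v(O)=v(O\cap P)+N$ and $\frac{1-\delta}{1-\zeta}\le1-(1-\delta)g$. It follows that
$$\text{an algorithm satisfying (4) is }\Big(\frac{\zeta}{1-\zeta},\ 1-(1-\delta)g\Big)\text{-smooth.}\tag{5}$$

### 5.1 Analysis of the Exchange Procedure

*Proof of Lemma 5.* Accepting $q$ increases $v(Q)$ by at least $v(q)-y(q)-(B+1)\kappa v(q)=\delta v(q)/2$. The end-of-step deletions of missing packets cost at most $v(S\setminus\sigma)$ in total. The final set $Q$ is sent in full, so
$$\Gamma\ge\frac\delta2\sum_{q\text{ accepted}}v(q).\tag{6}$$

*Claim.* Every offered, unblocked packet $q$ is either skipped, or satisfies $r(q)\in J(q')$ and $v(q)\le Rv(q')$ for some accepted packet $q'$.

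If $q$ is accepted, take $q'=q$. So suppose that $q$ is rejected at step $t$ because of the interval $I=[a,z]$. At that moment, the sent packets of $Q[I]$ form an initial part of $Q[I]$ in arrival order, of size at most $t-a$. All other packets of $Q[I]$ have value greater than $y(q)$.

Suppose first that $Q[I]\subseteq P$. Tightness forces $Q[I]=P[I]\subseteq S$. The packets with slots before $t$ have arrived, since they are still in $Q$. The remaining packets are not among the first $t-a$, so they are unsent. Thus $q$ is blocked, a contradiction.

Hence $Q[I]$ contains an unplanned packet. Let $q'$ be the last one, and put $t'=r(q')\le t$. The packets of $Q[t'+1,z]$ belong to $P$ and have distinct slots in $[t',z+B-1]$. By Line 3, they avoid the $B+1$ slots that define $J(q')$. If $J(q')$ ended by step $z+B-1$, we would have
$$|Q[I]|\le(t'-a+B)+(z+B-t')-(B+1)<|I|+B-1,$$
contrary to tightness. So $J(q')$ contains $[t',z+B-1]$, and in particular $t\in J(q')$.

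The last packet of $Q[I]$ is unsent, so its value exceeds $y(q)\ge v(q)/2$. This packet is either $q'$ or a packet of $P$ with a slot in $J(q')$. Since $q'$ was not skipped, its value is at most $Hv(q')$. Thus $v(q)<2Hv(q')$, and the hypothesis of the lemma gives the claim.

*Counting.* Fix $\theta>0$, and call a slot *small* if its value is at most $\kappa\theta/R$. By the claim, each offered, unblocked packet of value greater than $\theta$ arrives in one of the following intervals:

- $J(q')$, for an accepted $q'$ with $Rv(q')>\theta$;
- the longest interval that ends at $u$ and has at most $B+1$ small slots, for a slot $u$ with $c(u)>H\theta$.

Let $n(\theta)$ be the number of these intervals. Each contains at most $B+1$ small slots.

Consider a maximal interval $I$ of their union, and suppose it has $k$ small slots. Its other $|I|-k$ slots hold packets of $P$, all but at most $B-1$ of which have their arrival step in $I$. If $f$ of these $|I|-k$ packets lie outside $O$, then (1) applied to $O$ gives
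$$|(O\setminus P)[I]|\le k+2B-2+f.$$
Summing over $I$, the number of offered, unblocked packets of $O$ with value greater than $\theta$ is at most
$$3B\,n(\theta)+|\{p\in P\setminus O:v(p)>\kappa\theta/R\}|.$$
Integrating over $\theta$ bounds their total value by
$$3B\Big(R\sum_{q'\text{ accepted}}v(q')+\frac{v(P)}H\Big)+\frac{RF}{\kappa}.$$
The lemma follows from (6) and $1/\kappa\le6B/\delta$. ∎

### 5.2 Analysis of Blocked Packets

Let $X$ be the set of blocked packets of $O$. For $\theta>0$, let $X_\theta=\{q\in X:y(q)>\theta\}$. Call a slot or a packet of $P$ *$\theta$-light* if its value is less than $\theta/\Lambda$.

Group the packets of $X_\theta$ by the last $\theta$-light slot before their arrival step. Let $T_\theta$ consist of the first arrival step of each group. By (2), every $t\in T_\theta$ has $m(t)>\theta$ and $D(t)\subseteq S$. Consequently,
$$\text{if }t<t'\text{ are in }T_\theta,\text{ then some }\theta\text{-light slot lies in }[t+B,\,t'-1].\tag{7}$$
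Define
$$\Psi=\int_0^\infty\sum_{t\in T_\theta}\big|\{p\in D(t):\Lambda v(p)<\theta\}\big|\,d\theta.$$

**Lemma 6.** $(1-\delta)\,v(X)\le\Psi+\Lambda F_a+F_m$.

*Proof.* Fix $\theta$, and let
$$W=\{p\in P\cap\sigma:\Lambda v(p)\ge\theta\}\cup\{p\in P:v(p)>\theta\}.$$
The *slack* of an interval $I$ is $|I|+B-1-|W[I]|\ge0$. By inclusion–exclusion, merging two intersecting intervals does not increase their total slack. Given intervals that cover the arrival steps of $X_\theta$, we can merge them until they are disjoint and apply (1) to $O$. This gives
$$|X_\theta|\le\text{total slack}+|W\setminus O|.\tag{8}$$

We build a cover one group at a time. Consider a group with last light slot $\lambda$ and first arrival step $t>\lambda$. If a witness starts after $\lambda$, then all its packets are in $W$, so its slack is zero. We put all such witnesses in the cover.

The other witnesses of the group, if there are any, all contain $t$. Their union $[a,z]$ is therefore tight for $P$. By Definition 4, each packet of $P[a,z]$ either belongs to $W$, or is light and has a slot at most $\lambda$.

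Let $a'$ be the step following the last step of $[a,t-1]$ in which the priority queue sends a light packet. If there is no such step, let $a'=a$. In both cases $D(a')$ contains only light packets, and no light packet is sent during $[a',t-1]$.

Tightness gives $|P[a,a'-1]|=a'-a+h(a')$. Hence the slack of $[a',z]$ equals $h(a')$ plus the number of light packets in $P[a',z]$. The latter all arrive before step $t$, so this sum is exactly the number of light packets in $D(t)$. The interval $[a',z]$ covers the rest of the group.

The total slack is thus at most the integrand of $\Psi$. Moreover, $\int_0^\infty|W\setminus O|\,d\theta=\Lambda F_a+F_m$. Integrating (8) proves the lemma. ∎

### 5.3 Analysis of Deterministic Smoothness

**Theorem 7.** *For fixed $B\ge2$ and $\varepsilon\to0$, there is a deterministic $(\varepsilon,s)$-smooth algorithm with*
$$s=1-(1-o(1))\frac{B(2B-1)}{B-1}\,\varepsilon.$$

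*Proof.* Consider Algorithm 2. Lemma 5 applies with $R=2H$. Multiplying its bound by $g$ gives, for small $g$,
$$g\,(N-v(X))\le\Gamma+o(1)F+o(g)\,v(P).$$
We also have $v(\mathrm{ALG})\ge v(P\cap\sigma)-v(P\setminus S)+\Gamma$. By Lemma 6, inequality (4) therefore holds whenever
$$\zeta\,v(P)\ge v(P\setminus S)+g\Psi+o(g)\,v(P).$$

We bound the contribution of epoch $i$ to the right side. By (7), each $T_\theta$ has at most one step $t$ in the epoch, and it has none if $\theta\ge m_i$. The levels $\theta<m_i/\Lambda$ thus contribute at most $Bm_i/\Lambda=o(1)m_i$ to $\Psi$.

Now let $\theta\ge m_i/\Lambda$, and suppose that such a step $t$ exists and $D(t)$ contains a $\theta$-light packet $p$. Since $m(t)>\theta$, we have $t\ge t_i$, and all slots of $[t_i,t+B-1]$ have value at least $m_i/\Lambda>v(p)$. Hence $r(p)<t_i$, so $p\in D(t_i)$.

The packet $p_i$ leaves the priority queue no earlier than $p$. Thus $p_i\in D(t)\subseteq S$, which means that $p_i$ was not removed. It follows that
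$$\nu m_i<\Lambda v(p_i)\le\Lambda v(p)<\theta.$$

Apart from a term $o(g)m_i$, the epoch therefore contributes in only one of two ways:

- If it removes $p_i$, it contributes at most $\nu m_i/\Lambda$ to $v(P\setminus S)$.
- Otherwise, it contributes at most $g(B-1)(1-\nu)m_i$ to $g\Psi$.

Our choice of $\nu$ gives $\nu/2=(B-1)(1-\nu)=(B-1)/(2B-1)$. By (3), we may take
$$\zeta=(1+o(1))\,\frac{g}{1-\delta}\cdot\frac{B-1}{B(2B-1)}.$$
Set $g=(1-\delta)^2\frac{B(2B-1)}{B-1}\varepsilon$. Then $\zeta/(1-\zeta)\le\varepsilon$ for small $\varepsilon$. Since $\delta$ is arbitrary, (5) proves the theorem. ∎

### 5.4 Analysis of Randomized Smoothness

**Lemma 8.** *The trading branch can be implemented so that it sends every arriving packet of $P$ that it does not drop, as well as the last packet accepted for each drawn ticket.*

*Proof.* We first use a virtual buffer that may contain dummy packets. At the end of each arrival phase, insert a dummy for each packet of $P$ that was due and not dropped but did not arrive. If $p$ was dropped and nothing has replaced it by the end of the arrival phase of step $d(p)$, insert a dummy for it then.

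The intervals $[r(p),d(p)]$ of dropped packets are disjoint, so we can treat these packets one at a time. In each step of $[r(p),d(p)-1]$, the queue of $P$ holds at least two packets after the arrivals. So the virtual buffer does not idle in these steps. It is exactly one packet shorter than the queue of $P$ until $p$ is replaced, and has the same length afterwards. In particular, it never overflows.

Suppose a packet is accepted at step $t$ of a window that starts at step $u$. At least $h(t)-1$ packets are ahead of it, so it is not sent before step $t+h(t)-1\ge u+h(u)-1$. By (W1), it can still be preempted during every remaining arrival phase of the window.

The real buffer stores those genuine packets of the virtual buffer that it has not yet sent. Every genuine packet sent by the virtual buffer is then sent by the real one, in the same step or earlier. ∎

**Lemma 9.** *Every ticket satisfies $x_n\le\mu$.*

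*Proof.* Let $\tau_p=y_0<y_1<\dots<y_k$ be the distinct values among the $\ell_j$. We may assume $k\ge1$. The values $y_1,\dots,y_k$ are bids from distinct rounds, and a bid is at most the price of its round. It therefore suffices to show that
$$\tau_p\sum_{j=1}^k\Big(1-\frac{y_{j-1}}{y_j}\Big)\le\frac{y_k+y_1+\dots+y_k}{8}.$$
Put $z=(\tau_p/y_k)^{1/k}$. By the AM–GM inequality, the left side is at most $\tau_pk(1-z)$. The right side is at least $\tau_p\big(z^{-k}/4+(k-1)/8\big)$. So we need $kz+z^{-k}/4\ge(7k+1)/8$.

A second use of AM–GM gives $kz+z^{-k}/4\ge(k+1)4^{-1/(k+1)}$. For $k=1,2,3,4$, the factor $4^{-1/(k+1)}$ is at least $\frac12,\frac58,\frac7{10},\frac34$ respectively, which suffices. For $k\ge5$,
$$(k+1)4^{-1/(k+1)}\ge k+1-\ln4>k-\tfrac12\ge\frac{7k+1}{8}.\qquad∎$$

The next lemma bounds the revenue and the cost of the tickets.

**Lemma 10.** *With sums taken over all tickets,*
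$$\sum(\ell_n-\tau_p)\ge\Psi\qquad\text{and}\qquad\sum\mu\,v(p)\le(1+o(1))\,\frac{B-1}{4B\Lambda}\,v(P).$$

*Proof.* *Revenue.* Fix $\theta$, and consider a pair $(t,p)$ counted in the integrand of $\Psi$. Then $p\in S$ and $\tau_p<\theta<m(t)\le K\tau_p$. So $t$ is active for $p$. By (2), a bid greater than $\theta$ is made at step $t$. The ticket of $p$ containing $t$ therefore has $\tau_p<\theta<\ell_n$.

A $\theta$-light slot has value less than $\theta/\Lambda<Kv(p)$, so it lies in no segment of $p$. By (7), distinct pairs $(t,p)$ give distinct tickets. Integrating over $\theta$ proves the first inequality.

*Cost.* The quantity $8\Lambda\sum\mu v(p)$ is the sum of all ticket prices and round prices. Each price $\phi$ belonging to $p$ exceeds $\Lambda v(p)$, so $\phi\le(\phi-Kv(p))/(1-K/\Lambda)$. Hence
$$8\Lambda\sum\mu\,v(p)\le(1+o(1))\int_0^\infty C(\theta)\,d\theta,$$
where $C(\theta)$ counts the tickets and rounds whose packet $p$ and price $\phi$ satisfy $Kv(p)\le\theta<\phi$.

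Each counted ticket or round contains an active step with $m>\theta$. Such a step lies in $[u,u+L-B]$ for some maximal run $[u,u+L-1]$ of $L\ge B$ slots with value greater than $\theta$.

Fix such a run. A packet $p$ with $Kv(p)\le\theta$ cannot have its arrival step in $[u,u+L-B]$, since its slot would then lie in the run. So if its life meets $[u,u+L-B]$, then $p\in D(u)$. There are at most $B-1$ such packets, and the run lies within a single segment of each.

The run thus accounts for at most $B-1$ tickets. By (W2), it accounts for at most $(B-1)+(L-B)$ rounds. Since $L\ge B\ge2$, the total is
$$L+B-2\le\frac{2(B-1)}B\,L.$$
Therefore $C(\theta)\le\frac{2(B-1)}B\,|\{t:c(t)>\theta\}|$, whose integral is $\frac{2(B-1)}Bv(P)$. ∎

**Theorem 11.** *For fixed $B\ge2$ and $\varepsilon\to0$, there is a randomized $(\varepsilon,s)$-smooth algorithm with*
$$s=1-(1-o(1))\sqrt{\frac{8B\varepsilon}{B-1}}.$$

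*Proof.* In Algorithm 3, each ticket is drawn with overall probability $(1-\pi)\gamma\mu/B=g\mu$. A drawn ticket ends round $j$ with an accepted packet exactly when $\xi\in[x_{j-1},x_j)$, and that packet has value at least $\ell_j$. By Lemma 9, the expected revenue of the ticket is at least
$$g\sum_j(x_j-x_{j-1})\,\ell_j=g\,(\ell_n-\tau_p).$$
Let $\bar\Gamma$ be the expectation of $\Gamma$ conditional on the exchange branch. Lemmas 8 and 10 give
$$\mathbb E[v(\mathrm{ALG})]\ge v(P\cap\sigma)+\pi\bar\Gamma-\pi\,v(P\setminus S)+g\Psi-(1+o(1))\frac{g(B-1)}{4B\Lambda}v(P).\tag{9}$$

By the definition of $S$,
$$v(P\setminus S)\le\frac1{K\Lambda}\sum_th(t)\,m(t)\le\frac{B\,v(P)}{K\Lambda}.$$
Thus $\pi\,v(P\setminus S)$ is at most a constant times $g^{13/6}v(P)$, which is $o(g^2)v(P)$.

In the exchange branch, two offered values differ either by a factor less than $R$ or by a factor greater than $R^9\ge2H$. So Lemma 5 applies. We sum its bound over the ten residues and multiply by $g$. Since $gR=g^{3/4}=o(\pi)$, this gives
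$$g\,(N-v(X))\le\pi\bar\Gamma+o(1)F+o(g^2)\,v(P).$$
Combining this with Lemma 6 and (9) yields (4), with
$$\zeta=(1+o(1))\,\frac{g^2}{1-\delta}\cdot\frac{B-1}{8B}.$$
Set $g=(1-\delta)\sqrt{8B\varepsilon/(B-1)}$. Then $\zeta/(1-\zeta)\le\varepsilon$ for small $\varepsilon$. Since $\delta$ is arbitrary, (5) proves the theorem. ∎

### 5.5 Analysis of Robustness

**Corollary 12.** *Suppose that all packet values are at most a known number $V$, and let $\mathcal C$ be a $\beta$-competitive online algorithm. Then the guarantee of Theorem 11 is attained by a randomized algorithm that is also asymptotically $\beta$-robust, with an additive constant depending on $B$, $V$, $\varepsilon$ and $\mathcal C$. By [4], one may take $\beta=\sqrt3$.*

*Proof.* Simulate $\mathcal C$ and the algorithm $\mathcal A$ of Theorem 11, and condition on their random choices. Let $a_t$ and $f_t$ be the values that $\mathcal A$ and $\mathcal C$ send in step $t$. For $\omega\in(0,1]$, define
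$$G=\frac{2BV}{\omega},\qquad \Delta_t=a_t-f_t-\omega(a_t+f_t),\qquad u_1=1,\qquad u_{t+1}=\min\{1,\,u_t(1+\Delta_t/G)\}.$$
Note that $|\Delta_t|\le2(a_t+f_t)$ and $|\Delta_t|\le2V\le G/2$.

Draw $\chi$ uniformly from $[0,1]$ once. In step $t$, follow $\mathcal A$ if $\chi\le u_t$, and follow $\mathcal C$ otherwise. At a switch, clear the buffer and copy the newly followed algorithm's decisions on later arrivals. This forfeits only the packets that it already holds, whose value is at most $BV$.

A switch after step $t$ has probability at most $u_t|\Delta_t|/G$, so its expected cost is at most $\omega u_t(a_t+f_t)$. Therefore
$$\mathbb E[v(\mathrm{ALG})]\ge v(\mathcal C)+\sum_tu_t\Delta_t.$$
Since $u_t\Delta_t\ge G(u_{t+1}-u_t)$, the right side is at least $v(\mathcal C)-G$. This proves robustness.

For smoothness, let $\varphi(u)=\ln u-u$, which is maximized at $u=1$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we obtain
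$$\varphi(u_{t+1})-\varphi(u_t)\ge(1-u_t)\Delta_t/G-\Delta_t^2/G^2.$$
The left sides sum to at most $0$, because $u_1=1$. Hence
$$\sum_tu_t\Delta_t\ge\sum_t\Delta_t-\sum_t\Delta_t^2/G\ge\sum_t\Delta_t-\omega\sum_t(a_t+f_t).$$
It follows that $\mathbb E[v(\mathrm{ALG})]\ge v(\mathcal A)-4\omega\,v(O)$. With $\omega=\varepsilon^2$, both smoothness parameters grow by at most a constant times $\varepsilon^2$. Running $\mathcal A$ with a parameter $(1-o(1))\varepsilon$ absorbs this change. ∎

## 6 Conclusion and Open Problems

Under the output-based error of Hsieh and Liang, following the prediction already has the best smoothness coefficient available at $\varepsilon=0$. For each fixed buffer size and small $\varepsilon$, the best improvement is of order $\varepsilon$ deterministically and of order $\sqrt\varepsilon$ with randomization, and we have determined both leading constants. A single two-valued construction is extremal in both cases.

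Three questions remain.

- Our lower bounds hold for all parameters, but our algorithms require $\varepsilon$ to be small in terms of $B$. Is the deterministic improvement of order $\min\{B\varepsilon,\sqrt\varepsilon\}$ for small $\varepsilon$, uniformly in $B$?
- Corollary 12 uses randomization. Can a deterministic algorithm combine the smoothness of Theorem 7 with asymptotic $\sqrt3$-robustness?
- What is the tradeoff for larger $\varepsilon$? Its endpoint $s=0$ is the competitive ratio of the problem without predictions.
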